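# Inferring the Logical Topology of a Mesh with Generic Delays from Three End Hosts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicast tomography recovers a tree and needs a receiver at every leaf. We show that three end hosts can recover the logical topology of any connected network, cycles included, if probes get around failed links by flooding or rerouting. We assume symmetric, generic propagation delays and accurate, synchronized clocks. Each link, whatever the state of the others, must sometimes be idle and sometimes drop the probe, and any other delay it adds must be continuously distributed. Independence and stationarity are not required.

For bounded degrees, bounded queueing densities and randomly perturbed propagation delays of comparable size, we bound the number of probes. Under these conditions three hosts recover any 3-connected expander on $N$ nodes exactly, with high probability, in polynomial time and from timestamps of $O(\log N)$ bits. With polynomially many probes, this order of precision is necessary.

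## 1 Introduction and Motivation

Duffield, Horowitz, Lo Presti and Towsley [6] describe the experience of a probe by link marks and two operations. Composition $\otimes$ accumulates marks along a path, aggregation $\oplus$ combines paths, and the first distributes over the second. For delay, they can be taken to be sum and minimum. This framework yields consistent classifiers of a logical multicast tree with independent links. More than half the nodes of that tree must be cooperating hosts. The network underneath, with its cycles and spare links, stays hidden.

In [6] aggregation is performed by the analyst. A router that forwards only the first copy of a flooded packet performs it too. The same algebra therefore describes measurements on an arbitrary graph, and one can ask whether they determine the graph.

We show that three hosts, called monitors, suffice. The logical network consists of the monitors, the routers that have disjoint paths to three monitors, and the paths joining these nodes. It is the whole network if the routers form a 3-connected graph and the monitors are attached to distinct routers.

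Throughout, propagation delays are symmetric, and a probe reaches a monitor whenever a working path exists. Given the past and the other links, each link is idle with probability at least $\eta>0$ and drops the probe with probability at least $\eta$. Its queueing delay has no other atoms. We prove the following.

- With rationally independent propagation delays and exact timestamps, the logical network has a strongly consistent estimator (Theorem 2).
- Suppose degrees and queueing densities are bounded, and propagation delays are randomly perturbed and of comparable size. Then $e^{O(k)}\log N$ probes per monitor suffice, with timestamps of $O(k+\log N)$ bits (Corollary 1). Here $k$ is the hop radius of Definition 1.
- The hop radius is $O(\log N)$ in every bounded-degree 3-connected expander with three monitors at distinct routers (Theorem 3). The cost is then polynomial.
- Two monitors are not enough, and exponential growth in $k$ is unavoidable. Three monitors sending polynomially many probes need $\Omega(\log N)$ bits per timestamp (Theorem 5).

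Like the utilization classifier of [6], our method uses probes that meet no queue. Their arrival times are the lengths of unknown paths, and losses make these paths vary. The main difficulty is that a triangle can produce the same three lengths as a star. We give a test that separates the two cases in every network. We then show that every logical link can be measured as a difference between two short stars.

Earlier tomographic work mostly keeps the routes fixed. Bhamidi, Rajagopal and Roch [3] recover trees from polylogarithmically many probes. Smith et al. [12] recover the link–path incidence matrix of arbitrary fixed paths when links are independent. Berkolaiko et al. [2] characterize the graphs determined by exact data on path overlaps. Each router they find is a junction of routes among three hosts, so $m$ hosts reveal $O(m^3)$ routers. Anandkumar, Hassidim and Kelner [1] reconstruct sparse random graphs from shortest and second-shortest paths among about $N^{11/12}$ hosts, and show that about $\sqrt N$ hosts are necessary in their model. Ma et al. [10] identify link metrics from three monitors under a 3-connectivity condition similar to ours. They assume that the topology is known and that the experimenter chooses the paths. None of these methods recovers an unknown network of unbounded size from a bounded number of hosts.

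Several ideas come from elsewhere. Yao, Jaggi and Chen [14] use random failures to reveal topology when routers perform network coding. Gutkin and Smilansky [8] use rationally independent lengths to recover a metric graph from its spectrum. Gkioulekas et al. [7] recover Euclidean point sets from unlabeled path lengths. Our random perturbation of delays follows smoothed analysis [13].

Section 2 gives the model, the algorithm and its consistency. Section 3 presents instances, and Section 4 bounds the misclassification probability. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Framework for Mesh Inference

**Network Model.** Let $G=(V,L)$ be a finite connected undirected graph with $N$ nodes and maximum degree $\Delta$. Parallel links are allowed. The monitors form a set $M$ of at least three nodes, each of degree one. All other nodes are routers. Link $e$ has a propagation delay $\tau_e\ge1$, the same in both directions. The *length* of a walk or subgraph is the sum of its propagation delays. Paths are simple.

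A *tripod* is the union of three paths, its *legs*, that run from a router, its *center*, to three monitors and share only the center.

**Definition 1** *A **branch point** is the center of some tripod. The logical nodes $V^*$ are the monitors and branch points. A **strand** is a path between two logical nodes with no logical node in its interior. The **logical network** $G^*$ has node set $V^*$ and one link for each strand, of the same length.*

*The **radius** $r$ is the least number such that every strand has length at most $r$ and every branch point is the center of a tripod of length at most $r$. The **hop radius** $k$ is the radius when all lengths are replaced by 1.*

For a tree, $G^*$ is the usual logical tree. If every router is a branch point, then $G^*=G$.

**Lemma 1** *Strands that share an interior node have the same ends. Hence the tripods of $G$ and $G^*$ correspond, and no strand joins two monitors.*

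**Proof:** Call a nonempty connected set $X$ of routers a *pocket* if its set $\partial X$ of outside neighbors has at most two elements. A pocket contains no branch point, because three legs would leave through distinct neighbors. By Menger's theorem, every other router lies in a pocket.

Suppose pockets $X,Y$ intersect or are adjacent, and neither contains the other. Since $X$ is connected, it contains a node of $\partial Y$. Likewise $Y$ contains a node of $\partial X$. Thus $X\cup Y$ is a pocket. By repeated merging, each component of $G-V^*$ is a pocket. Every strand through it ends at its two neighbors.

Links of a tripod in $G^*$ have distinct pairs of ends, so their strands form a tripod in $G$. The converse is immediate. Finally, a link or pocket joining two monitors would be disconnected from a third monitor. ∎

**Marks and Delivery.** The monitors take turns sending probes. For each probe, link $e$ has a mark $x_e\in[0,\infty]$, its queueing delay, with $\infty$ denoting loss. The probe is delivered along a tree of links with finite marks. This tree contains every monitor connected to the sender by such links, and is otherwise arbitrary. Each monitor $b$ records the elapsed time
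$$T_b=\sum_{e\text{ on the route to }b}(\tau_e+x_e),$$
with $T_b=\infty$ if the probe does not arrive.

**Assumption A** *There is $\eta>0$ such that, conditional on all earlier probes and on the other marks of the current probe, each $x_e$ has mass at least $\eta$ at $0$, mass at least $\eta$ at $\infty$, and no atom in $(0,\infty)$.*

**Forks.** Consider a tripod with ends $a,b,c$. Its *fork from $a$* is the pair consisting of the lengths of its $a$–$b$ and $a$–$c$ paths, labeled by these monitors. A probe from $a$ that reaches $b$ and $c$ without queueing displays a fork.

A *$D$-sample* is a list of forks that includes those of all tripods of length at most $5D$ and has no entry above $6D$. An $\infty$-sample lists all forks.

**Generic Delays.** We regard lengths as linear forms in $\tau$.

**Definition 2** *The delays are **$(\gamma,D)$-separated** if, for any four walks of at most $8D$ links each, possibly empty, the form $\tau(W_1)+\tau(W_2)-\tau(W_3)-\tau(W_4)$ is identically zero or has absolute value at least $\gamma$.*

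Our algorithm receives a $D$-sample and runs in one of two modes.

- *Exact mode.* The $\tau_e$ are linearly independent over $\mathbb Q$, $D=\infty$, and all entries and comparisons are exact.
- *Approximate mode.* Here $3r\le D<\infty$, and the delays are $(\gamma,D)$-separated with $0<\gamma\le1$. Entries have error at most $\theta\le\gamma/(100D)$. Numbers are declared equal if they differ by less than $\gamma/2$.

In either mode, a test between two path lengths, or between two differences of entries, reports equality exactly when the linear forms agree. In particular, a length identifies its path. Thresholds are applied to computed values. The threshold inequalities used below have slack at least 1, whereas $\theta\le1/900$.

**Exposing the Logical Links.** A *$j$-fan* from $v$ to a set $W\not\ni v$ consists of $j$ paths from $v$ that share only $v$, each meeting $W$ only at its last node. We use the augmenting form of Menger's theorem [11]: if $F$ is a $j$-fan and some $(j+1)$-fan exists, then there is a $(j+1)$-fan whose ends include those of $F$.

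For each branch point $u$, fix a tripod $Y_u$ with center $u$ and length at most $r$.

**Lemma 2** *Let $\sigma$ be a strand from a branch point $u$ to a node $v$. Some tripod $Y$ with center $u$ contains $\sigma$ and shares two legs with $Y_u$. If $v$ is a branch point, $Y$ can be chosen to share a monitor-to-monitor path with a tripod $Y'$ centered at $v$. These tripods have length at most $3r$.*

**Proof:** Work in $G^*$. If $v$ is a monitor, replace by $\sigma$ the leg of $Y_u$ that ends at $v$, or any leg if none ends there.

Otherwise, two legs $R_1,R_2$ of $Y_v$ avoid $u$. Follow $R_1$ from $v$. If it meets $Y_u$, switch at the first meeting to that leg of $Y_u$ and continue away from $u$. This gives a path $P$ from $v$ to a monitor $a$, disjoint from two legs $P_2,P_3$ of $Y_u$.

Let $W$ consist of the monitors and the nodes of $P_2\cup P_3$. The graph $P\cup R_1\cup R_2$ avoids $u$. In it, $P$ is a 1-fan from $v$ to $W$, and initial parts of $R_1,R_2$ form a 2-fan. It therefore contains a 2-fan $P',R$ with $P'$ ending at $a$.

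Let $Y$ have legs $\sigma\cup P'$, $P_2$ and $P_3$. By symmetry, assume that $R$ does not end on $P_2$. If it ends on $P_3$, extend it along $P_3$ away from $u$. Let $Y'$ have legs $P'$, $\sigma\cup P_2$ and $R$. Both tripods contain the path $P'\cup\sigma\cup P_2$, and both lie in $Y_u\cup\sigma\cup Y_v$. ∎

**Telling Tripods from Triangles.** The legs of a tripod are determined by its three monitor-to-monitor lengths, but a probe displays only two. It is not enough to find three lengths that are pairwise forks. If the monitors are attached to the corners of a triangle, the three direct paths have this property and suggest a router that does not exist.

Fix monitors $a,b,c$ and a $b$–$c$ path $Q$ whose length $z\le D$ occurs in the sample. Form a bipartite graph $\Gamma$ from the sample as follows.

- Its left vertices are the $a$–$b$ lengths $\lambda$ that form a fork from $b$ with $z$.
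- Its right vertices are the $a$–$c$ lengths $\mu$ that form a fork from $c$ with $z$.
- Its edges are the pairs of vertices $(\lambda,\mu)$ that are forks from $a$.

The *offset* of an edge is $\mu-\lambda$. An edge $(\lambda,\mu)$ is *right-stable* if its offset occurs at every right vertex $\mu_1\le4D$ that has some offset in common with $\mu$. Left stability is defined symmetrically.

**Acceptance rule.** For each edge $(\lambda,\mu)$ with $\lambda,\mu\le D$, accept $(\lambda,\mu,z)$ unless there are vertices $\lambda',\mu'\le2D$ such that
$$(\lambda,\mu')\text{ is right-stable},\quad(\lambda',\mu)\text{ is left-stable},\quad(\lambda',\mu')\text{ is not an edge}.\tag{1}$$

**Lemma 3** *In either mode, every accepted triple consists of the three path lengths of a tripod. Every tripod of length at most $D$ is accepted.*

**Proof:** A *stem* is a path $S$ from $a$ that meets $Q$ only at its last node, its *foot*. The tripods containing $Q$ and ending at $a$ are exactly the graphs $Q\cup S$. Let $p(S)\in[1,z-1]$ be the distance along $Q$ from $b$ to the foot. The vertices of $\Gamma$ have the form
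$$\lambda(S)=\tau(S)+p(S),\qquad\mu(S)=\tau(S)+z-p(S),$$
and each value determines $S$. Write $[S,S']$ for $(\lambda(S),\mu(S'))$. We must show that the rule selects the pairs $[S,S]$. We use three facts.

(a) *If $p(S)\ge p(S')$, then $[S,S']$ is a fork only when $S=S'$. If $p(S)<p(S')$, it is a fork exactly when $S\cup S'$ is a tree.*

In the first case, both paths from $a$ pass through the foot of $S'$. In a tree they must agree up to that node, and $S'$ meets $Q$ nowhere else. Hence $S=S'$. In the second case, the two pieces of $Q$ used by the paths are disjoint, and each meets $S\cup S'$ only at one foot.

(b) *The offset of an edge $[S,S']$ determines both feet and the link sets $S'\setminus S$ and $S\setminus S'$.*

By (a), $p(S)\le p(S')$. The offset therefore has coefficient $+1$ exactly on $S'\setminus S$ and on the part of $Q$ after the foot of $S'$. It has coefficient $-1$ exactly on $S\setminus S'$ and on the part of $Q$ before the foot of $S$.

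(c) *If $\lambda(S)\le4D$ or $\mu(S)\le4D$, then $[S,S]$ is an edge of $\Gamma$ and is stable on both sides.*

The tripod $Q\cup S$ has length at most $\min(\lambda(S),\mu(S))+z-1$, so its three forks are in the sample. Now suppose $\mu(S_1)\le4D$ has an offset in common with $\mu(S)$. By (b), $S_1$ and $S$ have the same foot. Thus $[S_1,S_1]$, which is also an edge, has the offset $z-2p(S)$ of $[S,S]$. The left side is symmetric.

*False triples are rejected.* Let $[S,S']$ be an edge with $S\ne S'$ and both entries at most $D$. Take $\mu'=\mu(S)$ and $\lambda'=\lambda(S')$, both at most $D+z-2$. By (c), $[S,S]$ and $[S',S']$ are stable. By (a), $[S',S]$ is not an edge. So (1) holds.

*Short tripods are accepted.* Let $Q\cup S$ have length at most $D$, so that its path lengths are at most $D-1$. Suppose (1) holds with $\mu'=\mu(S')$ and $\lambda'=\lambda(S'')$. Neither $S'$ nor $S''$ equals $S$, so $p(S'')<p(S)<p(S')$. If $[S'',S']$ were a fork, its tripod would have length at most $\lambda'+\mu'$, and the fork would be in the sample. Hence $S'\cup S''$ contains a cycle, by (a).

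Each of $S'$ and $S''$ meets $S$ in an initial part of $S$. By symmetry, assume $S'\cap S\subseteq S''\cap S$. The cycle has a link $e\in S'\setminus S''$, and then $e\notin S$. Since $e$ lies on a cycle, $S'\cup S''$ contains a path $\tilde S$ from $a$ to the foot of $S'$ that avoids $e$. This path is a stem, because the foot of $S''$ has degree one in $S'\cup S''$. Moreover,
$$\mu(\tilde S)\le\tau(S'')+\mu'\le\lambda'+\mu'-1.$$
So $\mu(\tilde S)\le4D$. By (c), the vertices $\mu(\tilde S)$ and $\mu'$ share the offset $z-2p(S')$. Right stability of $[S,S']$ now gives an edge $[S_1,\tilde S]$ with the same offset as $[S,S']$. By (b), $e\in S'\setminus S=\tilde S\setminus S_1$. This contradicts $e\notin\tilde S$. ∎

**Deterministic Reconstruction.** Figure 1 assembles the accepted tripods. It groups them into classes and produces paths called *segments*, each named by its length and attached to certain classes. Two segments *touch* if they are attached to a common class. A *chain* is a sequence of at least two distinct segments in which two members touch exactly when they are consecutive.

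> 1. *Input:* a $D$-sample.
> 2. Apply the acceptance rule for all $a,b,c,z$. An accepted triple has legs of lengths $(\lambda+\mu-z)/2$, $(\lambda+z-\mu)/2$ and $(\mu+z-\lambda)/2$ at $a$, $b$ and $c$.
> 3. Form classes of accepted tripods by the transitive closure of having a common leg.
> 4. Record each leg as a segment attached to its tripod's class.
> 5. For any two accepted tripods with a common monitor-to-monitor path, compare their legs at one end of it. If these differ, record the absolute difference as a segment attached to both classes.
> 6. Scan the segments by increasing length. Keep a segment unless its length equals the total length of a chain of kept segments. Only chains of total length at most $7D$ are examined.
> 7. For each class, form the set of kept segments attached to it. Create one router for each distinct maximal set.
> 8. *Output:* the graph in which each kept segment joins the routers whose sets contain it, and its monitor if it is a leg.

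Figure 1: Deterministic Mesh Classification Algorithm (DMC).

**Theorem 1** *In exact mode, DMC outputs $G^*$ with its lengths. In approximate mode, it outputs $G^*$ with each length in error by at most $3\theta$, in time polynomial in the input size and $N\Delta^{8D}$.*

**Proof of Theorem 1:** By Lemma 3, the accepted triples are tripods and include those of Lemma 2. A leg determines its center, so all tripods in a class have the same center. The difference in step 5 is the length of the subpath between two centers. Thus every segment is a path between logical nodes, and is attached only to classes centered at its ends. Its length is computed with error at most $3\theta$.

Fix a branch point $u$. The tripods $Y$ supplied by Lemma 2 for the strands at $u$ each contain two of the three legs of $Y_u$. They therefore lie in one class. Every strand at $u$ is attached to this class, in step 4 if its other end is a monitor and in step 5 otherwise. Hence every strand is a segment, and two strands touch exactly when they end at a common branch point.

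A chain of strands forms a walk. Indeed, an interior member meets its two neighbors at different ends, since otherwise those neighbors would touch. In approximate mode, an examined chain has at most $14D$ members. The error in comparing it with a segment is at most $(42D+3)\theta<\gamma/2$, and its true length is at most $8D$. So these comparisons also decide equality of linear forms.

We claim by induction that step 6 keeps exactly the strands. A segment that is not a strand splits into strands, each shorter by at least 1. These have already been kept, and they form a chain, so the segment is discarded. If a strand had the same linear form as a chain of strands, each member would be a proper subpath of it with logical ends. This is impossible, so every strand is kept.

Each set in step 7 is therefore contained in the set of strands at one branch point, and each such full set occurs. No full set contains another, because every branch point has strands to three different nodes. The maximal sets thus correspond to the branch points, and step 8 gives $G^*$.

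Distinct chains give distinct walks of at most $8D$ links. They can be listed by successive extension, which gives the time bound. ∎

**Reconstruction from Measurements.** Let $Y$ be a tripod with $j$ routers, and let a probe be sent from one of its ends. Suppose the links of $Y$ are idle and all other links at its routers drop the probe. Then every delivery rule must use $Y$. Applying Assumption A to one link at a time gives
$$\mathsf P[\text{the probe follows }Y\text{ without queueing}\mid\text{past}]\ge\eta^{\Delta j}.\tag{2}$$

After $n$ probes from each monitor, list the finite pairs $(T_b,T_c)$ that have occurred at least twice for the same sender and receivers. Let $G^{(n)}$ be the output of DMC on this list in exact mode. This estimator has no parameters.

**Theorem 2** *Suppose Assumption A holds, the propagation delays are linearly independent over $\mathbb Q$, and timestamps are exact. Then almost surely $G^{(n)}=G^*$ for all large $n$.*

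**Proof of Theorem 2:** There are finitely many forks, and by (2) each almost surely occurs infinitely often. Fix a path $P$, a link $e\in P$ and a previously recorded finite time $t$. By Assumption A, the event that $0<x_e<\infty$ and $\sum_{f\in P}(\tau_f+x_f)=t$ has conditional probability zero. So a probe that repeats an earlier pair has almost surely met no queue on either route. Eventually the list is an $\infty$-sample, and Theorem 1 applies. ∎

## 3 Instances of Mesh Inference

### 3.1 Flooding and Rerouted Multicast

Under flooding, each router forwards the first copy it receives. First arrivals form a tree, and
$$T_b=\bigoplus_{P}\ \bigotimes_{e\in P}(\tau_e+x_e),\qquad\oplus=\min,\quad\otimes=+,$$
where $P$ ranges over paths from the sender to $b$. Under rerouted multicast, $x_e=\infty$ denotes an outage. Any protocol that has rebuilt a tree around the outages satisfies our delivery condition, whatever its metric.

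The simulation model of [6], in which a link drops a probe, passes it at once, or delays it exponentially, satisfies Assumption A. Its parameters may also be driven by an arbitrary network-wide congestion process, provided the first two outcomes retain probability at least $\eta$.

### 3.2 Trees and Densely Monitored Networks

In a tree whose routers have degree at least three, every direction from a router reaches a monitor within $1+\log_2N$ hops. Hence $k=O(\log N)$. In any network where every router has three disjoint paths of bounded hop count to monitors, $k=O(1)$.

### 3.3 Expanders with Three Monitors

A graph has *expansion $h$* if every set $X$ of at most half its nodes is left by at least $h|X|$ links. Attach three monitors to distinct routers of a 3-connected graph. Every router is then a branch point, by Menger's theorem. For bounded degree, the expansion changes by a bounded factor. That disjoint paths in expanders can be chosen short is a familiar principle [9]. We prove the form we need.

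**Theorem 3** *If $G$ has expansion $h>0$ and every router is a branch point, then $k\le C\log N$, where $C$ depends only on $h$ and $\Delta$.*

**Proof of Theorem 3:** Strands are single links. Fix a router $v$ and a $j$-fan $F$ from $v$ to $M$, with $j\le2$. It suffices to augment $F$ using $O(\log N)$ new links, and to do this three times.

Split each node $w\neq v$ into an arc $w^-\to w^+$ of capacity one, and let $v^+$ be the source. Replace each link $ww'$ by uncapacitated arcs $w^+\to w'^-$ and $w'^+\to w^-$. Then $F$ is a flow. Since $v$ is a branch point, there is a residual path to the plus copy of an unused monitor.

Let $X_i$ be the set of nodes whose plus copies are reachable in at most $2i$ residual arcs. Let $t$ be the first index for which $X_t$ contains an unused monitor. For $i<t$, put $d_i=|X_{i+1}\setminus X_i|\ge1$.

For $w\ne v$ on $F$, let $\pi(w)$ be its predecessor on $F$. If $w\in X_i\cup\partial X_i$, then $\pi(w)\in X_{i+1}$. We count the nodes $w\in\partial X_i$ in three groups.

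- Those off $F$ belong to $X_{i+1}$, so there are at most $d_i$ of them.
- Those on $F$ with $\pi(w)\notin X_i$ have distinct new predecessors, so there are at most $d_i$ of them.
- The rest are exits of $F$ from $X_i$. Exits exceed re-entries by at most two, and each re-entry has its own new predecessor. So there are at most $d_i+2$ of them.

Thus $|\partial X_i|\le5d_i$. Expansion gives
$$d_i\ge\frac{h}{5\Delta}\min(|X_i|,N-|X_i|).$$
At each step, either $X_i$ grows or its complement shrinks by a constant factor. Hence $t=O(\log N)$. Augment along a shortest residual path and discard any cycles. ∎

## 4 Misclassification Analysis

We now allow every timestamp an arbitrary error of at most $\varepsilon$. We also assume that the conditional laws in Assumption A have density at most $B\ge1$ on $(0,\infty)$. Put
$$\rho=\eta^{5\Delta D},\qquad\omega=2N\Delta^{8D}.$$
The number of walks with at most $8D$ links is at most $\omega$.

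The classifier retains a recorded pair from sender $a$ to receivers $b,c$ if two conditions hold. Both entries must be at most $5D+1$. Also, at least $\rho n/2$ of the probes from $a$ must give pairs within $2\varepsilon$ of it in both entries. The classifier then runs DMC on the retained pairs in approximate mode.

**Theorem 4** *Suppose Assumption A holds with density bound $B$, $D\ge3r$, and the delays are $(\gamma,D)$-separated with $\gamma\le1$. Suppose also that*
$$0<\varepsilon\le\min\Big\{\frac{\gamma}{300D},\ \frac{\rho}{800BD\omega}\Big\}.$$
*Then the classifier outputs $G^*$, with all lengths accurate to $9\varepsilon$, except with probability at most*
$$\big(\omega^2+2|M|^2D/\varepsilon\big)\,e^{-\rho n/24}.\tag{3}$$

**Proof of Theorem 4:** We use Chernoff bounds for counts of events whose probabilities, conditional on the past, are bounded above or below. Such counts are stochastically comparable to binomial variables.

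A tripod of length at most $5D$ has at most $5D$ routers. By (2), at least $\rho n/2$ probes from a given end follow it without queueing, except with probability $e^{-\rho n/8}$. A tripod and an end are specified by two paths, so there are at most $\omega^2$ choices. Outside these exceptional events, every fork required in a $D$-sample is retained.

Next consider the intervals $I_j=[6j\varepsilon,6(j+2)\varepsilon]$ for integers $0\le j<D/\varepsilon$. They lie in $[0,8D]$. Fix $a,b,j$, and sum over the possible routes and over their links. Conditional on the past, a probe from $a$ queues on its route to $b$ and has $T_b\in I_j$ with probability at most
$$\omega\cdot8D\cdot12B\varepsilon\le\rho/8.$$
So fewer than $\rho n/4$ probes do this, except with probability $e^{-\rho n/24}$. There are at most $2|M|^2D/\varepsilon$ choices of $a,b,j$.

Suppose no exceptional event occurs, and take a retained pair. At least $\rho n/2$ probes have true times within $3\varepsilon$ of it. Their times at $b$ lie in a single $I_j$, and so do their times at $c$. Fewer than $\rho n/4$ of them queued on each route, so one queued on neither. The retained pair is therefore within $3\varepsilon$ of a fork, whose entries are at most $6D$. Theorem 1 applies with $\theta=3\varepsilon$. ∎

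### 4.1 Probe Counts for the Different Networks

**Corollary 1** *Fix $\Delta,\eta,B,K,\varphi$. Let $G$ have degree at most $\Delta$ and hop radius at most $k$. Let the $\tau_e$ be independent, with values in $[1,K]$ and densities at most $\varphi$. Given $\tau$, let Assumption A hold with density bound $B$. Then there is a constant $C$, depending only on the fixed parameters, such that for $0<\delta<1/2$,*
$$n=\lceil e^{Ck}\log(N/\delta)\rceil\ \text{ probes per monitor,}\qquad\text{with timestamp error at most }\ \delta N^{-4}e^{-Ck},$$
*recover $G^*$ with probability at least $1-\delta$. The classifier is given the fixed parameters, $k$, $N$ and $\delta$. Its running time is polynomial in $N$, $e^k$ and $\log(1/\delta)$.*

**Proof:** Take $D=3Kk$ and $\gamma=\min\{1,\delta/(4\varphi\omega^4)\}$. A nonzero integer linear form in $\tau$ has density at most $\varphi$. Hence separation fails with probability at most $2\varphi\gamma\omega^4\le\delta/2$. Run the classifier with the largest $\varepsilon$ allowed by Theorem 4. Since $\rho=e^{-O(k)}$ and $\omega=Ne^{O(k)}$, we have $\varepsilon\ge\delta N^{-4}e^{-O(k)}$. For large enough $C$, the bound (3) is at most $\delta/2$. ∎

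Under these hypotheses and for fixed $\delta$, densely monitored networks need $O(\log N)$ probes per monitor. For the expanders of Section 3.3, three monitors recover every router and link with polynomially many probes and in polynomial time. Only times of size $O(\log N)$ are used, so each timestamp needs $O(\log N)$ bits.

## 5 Lower Bounds

The following limits already hold for flooding, with marks in $\{0,\infty\}$ that are independent across links and identically distributed over independent probes.

**Theorem 5**

*(i) With two monitors, two networks with rationally independent delays can have identical observation laws although their numbers of routers differ and all routers have degree at least three.*

*(ii) There are networks with three monitors, degree at most four and arbitrarily large hop radius $k$ on which any classifier with error probability at most $1/3$ needs $e^{\Omega(k)}$ probes, even with exact timestamps.*

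*(iii) Suppose each timestamp is quantized to one of $q$ values and $n\le N^{O(1)}$. For some fixed $h>0$, recovering all three-monitor networks of Section 3.3 with degree at most four and expansion $h$, each with probability at least $1/2$, requires $q=\Omega(\sqrt N)$ for infinitely many $N$.*

**Proof of Theorem 5:** (i) Take routers $s,t,u,v$ with links $su,sv,uv,ut,vt$, and attach monitors at $s$ and $t$. The four $s$–$t$ paths have linearly independent incidence vectors. The passage time $T$ from $s$ to $t$ takes each of their lengths $\ell_1<\dots<\ell_4$, and the value $\infty$, with positive probability.

Replace this subnetwork by four parallel links of lengths $\ell_i$, with link $i$ working with probability $\mathsf P[T=\ell_i\mid T\ge\ell_i]$. The observation law is unchanged, and the delays remain rationally independent. A third monitor at $u$ would have made all four original routers branch points.

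(ii) Take $m$ triangles in a row, join consecutive triangles by perfect matchings, and attach monitors to the three corners of the first. Form a second network by adding a router adjacent to the three corners of the last. In both networks every router is a branch point and $k=\Theta(m)$.

Use the same generic delays on common links, and let each link work with probability $1/2$. Couple the marks on common links. The observations agree unless all $m-1$ matchings contain a working link. Their total variation distance is therefore at most $3n(7/8)^{m-1}$. Distinguishing the networks requires this to be at least $1/3$.

(iii) For even $m$, there are $m^{3m/2}e^{-O(m)}$ labeled cubic graphs on $m$ nodes, and almost all are 3-connected [5]. Almost all also have expansion bounded below by a positive constant [4]. Dividing by $m!$ and attaching three monitors gives $J\ge N^{cN}$ non-isomorphic networks in the class, for some $c>0$.

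Probes from each sender are exchangeable, whether $\tau$ is fixed or random. The three tables counting quantized pairs are thus a sufficient statistic. They take at most $(n+1)^{3q^2}$ values. The sum of the success probabilities over the $J$ networks cannot exceed this number. Hence $J/2\le(n+1)^{3q^2}$, which gives $q^2=\Omega(N)$. ∎

## 6 Conclusions

When probes are delivered around losses, their arrival times describe much more than a single tree. With symmetric generic delays and Assumption A, three monitors determine the logical topology of any connected network. Under the hypotheses of Corollary 1, the cost is polynomial whenever the hop radius is logarithmic.

These guarantees have a price. Clocks must resolve very small differences between path lengths, and Theorem 5 shows that a demand of this kind is unavoidable with three monitors. Our polynomial bounds have large exponents when losses are rare, and we make no claim of practical efficiency. We leave open the best exponent, the case of direction-dependent propagation delays, and whether a single sender suffices in this model.
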